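\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{aims}[theo]{Aims}
\newtheorem{rema}[theo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\ZC}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\seeapp}[1]{\begin{proof}See Appendix \ref{#1}.\end{proof}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dens}{dens}
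\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\Fr}{Frame}
\DeclareMathOperator{\Red}{Reduce}

\title{The memory needed for bounded-error state estimation\\ from sporadic one-sided measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear plant $\dot x=Ax+\tau+w$, with known input and bounded disturbance, is observed at sporadic instants through linear inequalities. In every time interval of length $T$, some of the inequalities are nearly tight and these make the state observable, but the estimator is not told which ones they are. We determine, for every constant matrix $A$, the exponential rate at which the memory of a deterministic estimator must grow with $T$ in the worst case. If $\lambda_1\ge\dots\ge\lambda_n$ are the real parts of the eigenvalues of $A$, the rate is
\[
H(A)=\tfrac12\lambda_2^++\tfrac34\lambda_3^++\tfrac78\lambda_4^++\dots+(1-2^{1-n})\lambda_n^+ .
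\]
One parallelotope and $T^{O(1)}e^{H(A)T}$ bits suffice for a guaranteed enclosure that converges exponentially to a multiple of the noise bound, whatever the number of measurements and the observability constant. With $e^{(H(A)-\varepsilon)T}$ bits in all and $T$ large, no deterministic estimator can guarantee more than $O(T)$ correct digits of a bounded state, however long it runs. This holds without noise, for suitable inputs and measurement directions and an observability constant $e^{O(T)}$. The weights in $H(A)$ come from a volume inequality for convex bodies, which is proved here.
\end{abstract}

\section{Notations and definitions}\label{sec_not}
\begin{enumerate}
\item $\norm{\cdot}$ is the Euclidean norm or the induced matrix norm, $\BC(c,r)$ is a closed ball, and $\CC:=[-1,1]^d$. The coordinate vectors are $e_1,e_2,\dots$ We write $a^+:=\max(a,0)$, and $\vol$ is the Lebesgue outer measure.

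\item A \emph{body} is a compact convex set with nonempty interior. A set $\SC$ is \emph{symmetric} if $\SC=-\SC$. Sums of sets are Minkowski sums, and $\KC\ominus\SC:=\{x: x+\SC\subset\KC\}$.

\item A \emph{frame} is a parallelotope $c+G\CC$ whose \emph{shape matrix} $G$ is invertible and lower triangular.

\item The \emph{flag widths} of a symmetric compact convex set $\SC\subset\R^d$ are
\[
\sigma_j(\SC):=\max\{v_j:\ v\in\SC,\ v_1=\dots=v_{j-1}=0\},\qquad j=1,\dots,d .
\]

\item The \emph{Macbeath region} \cite{Mac} of a compact convex set $\KC$ at $x\in\KC$, translated to the origin, is $\MC_\KC(x):=\{v: x\pm v\in\KC\}$. If $\KC$ is given by inequalities $\ell_i(x):=\beta_i-a_i^Tx\ge0$, then
\begin{equation}\label{eq_slack}
\MC_\KC(x)=\{v:\ |a_i^Tv|\le\ell_i(x)\text{ for all }i\}.
\end{equation}

\item For $A\in\R^{n\times n}$, the real parts of the eigenvalues, with multiplicity, are $\lambda_1\ge\dots\ge\lambda_n$, and
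\begin{equation}\label{eq_H}
\gamma_j:=1-2^{1-j},\qquad H=H(A):=\sum_{j=1}^n\gamma_j\lambda_j^+ .
\end{equation}

\item\label{it_classical} Two classical facts are used \cite{Schn}. The Brunn--Minkowski inequality says that $\vol^{1/d}$ is concave under Minkowski combinations of nonempty compact convex subsets of $\R^d$. Minkowski's centroid theorem says that $\KC-c\subset d\,\MC_\KC(c)$ for a body $\KC\subset\R^d$ with centroid $c$.

\item $C$ is a positive constant that may change from line to line. It depends only on $A$, and also on $\varepsilon$ in Section \ref{sec_lower} and Appendix \ref{app_lower}.
\end{enumerate}

\section{Problem formulation}\label{sec_prob}
The plant and its measurements are
\begin{subequations}\label{eq_sys}
\begin{align}
\dot x(t)&=Ax(t)+\tau(t)+w(t), &&\norm{x(0)}\le R,\quad \norm{w(t)}\le\nu,\label{eq_plant}\\
y_k&=f_k^Tx(t_k)+v_k, &&v_k\ge0,\quad \norm{f_k}\le1 .\label{eq_meas}
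\end{align}
\end{subequations}
The matrix $A$, the bounds $R>0$ and $\nu\ge0$, and the locally bounded input $\tau(t)\in\R^n$ are known. The instants $0\le t_1<t_2<\cdots$ tend to infinity. Neither they nor the vectors $f_k$ are known in advance. A \emph{run} is any choice of signals and measurements satisfying \eqref{eq_sys}. It is \emph{confined} if $\norm{x(t)}\le R$ for all $t$, as for an unstable plant that operates in closed loop.

Read at the instants $t_k$, \eqref{eq_plant} is a time-varying discrete system with $A_k=e^{A(t_{k+1}-t_k)}$, and \eqref{eq_meas} is the halfspace constraint studied by Becis-Aubry \cite{Bec}. Errors of known sign and unknown size arise, for instance, when a range or a delay is measured along a path that may or may not be the direct one.

Since $v_k$ can be arbitrarily large, no condition on the $f_k$ alone makes the data informative. We call measurement $k$ \emph{tight} if $v_k\le\nu$, and we require observability from the tight measurements.

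\begin{defi}[one-sided observability]\label{def_obs}
Let $T,\varrho\ge1$. A run is \emph{$(T,\varrho)$-observable} if, for every $t\ge0$ and $\xi\in\R^n$, there is a tight measurement with
\[
t_k\in[t,t+T)\qquad\text{and}\qquad f_k^Te^{A(t_k-t)}\xi\ge\norm{\xi}/\varrho .
\]
\end{defi}

The estimator knows $T$. It does not know which measurements are tight, and there is no bound on the number of measurements in a window of length $T$.

\begin{defi}[memory]\label{def_mem}
An \emph{$s$-bit estimator} has a memory state in $\{0,1\}^s$ with a fixed initial value. The state is updated at the instants $t_k$ and at the multiples of $T$. Both the new state and the estimate $\hat x(t)$ are arbitrary deterministic functions of the current state, the time $t$, the input on $[0,t)$, and the current measurement if there is one.
\end{defi}

We count bits because a single real number of unlimited precision could encode the whole past. The requirements on the estimator are those of \cite{Bec}.

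\begin{aims}\label{aims}
The estimator should provide
\begin{enumerate}
\item a set $\XC(t)$ that contains $x(t)$;
\item an \emph{acceptable} estimate, that is, $f_k^T\hat x(t_k)\le y_k$ for all $k$;
\item a bound on $\diam\XC(t)$ and $\norm{\hat x(t)-x(t)}$ consisting of a multiple of $\nu$ and a decaying multiple of $R$.
\end{enumerate}
\end{aims}

Suppose that $\nu=0$ and that the tight measurements are labelled. Then accumulating the normal equations, which takes $O(n^2)$ numbers, gives the state after one window. Without the labels the memory requirement can be exponential, and our main result gives its exact rate.

\begin{theo}[memory exponent]\label{th_main}
Let $A\in\R^{n\times n}$, and let $b(T)$ satisfy $b(T)/T\to\infty$ and $\log b(T)/T\to0$, for example $b(T)=T^2$. Let $s^*(T)$ be the least $s$ for which some $s$-bit estimator achieves
\[
\limsup_{t\to\infty}\ \sup\ \norm{\hat x(t)-x(t)}\le2^{-b(T)}R ,
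\]
where the supremum is over all confined $(T,2^{b(T)})$-observable runs with $\nu=0$. Then
\[
\lim_{T\to\infty}\frac{\log(1+s^*(T))}{T}=H(A).
\]
\end{theo}
\seeapp{app_main}

The theorem combines Theorem \ref{th_upper}, which meets Aims \ref{aims} in the presence of noise, with the converse Theorem \ref{th_lower}. A single unstable mode contributes nothing to the exponent, however fast it is. An unstable focus with real part $\lambda$ has $H=\lambda/2$, and $A=\lambda I_3$ with $\lambda>0$ has $H=5\lambda/4$.

\begin{rema}[earlier work]
Recursive ellipsoidal estimators go back to Schweppe \cite{Schw} and to Bertsekas and Rhodes \cite{BR}. The estimator of \cite{Bec} also accepts halfspaces. Its stability statement \cite[Thm.~5.4]{Bec} uses a Gramian condition in which one-sided and two-sided measurements count alike. Stability can also be obtained by storing a window of data, as in moving-horizon estimation \cite{RRM} and in the set-membership filter of \cite{CWZ}. Our lower bound applies to finite-precision implementations of all these schemes.

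The closest statement in form is the data-rate theorem \cite{TM,Sav}, whose threshold is proportional to $\sum_j\lambda_j^+$. It limits the channel between the sensor and the estimator. Here the channel is perfect and the limit is on storage. The closest results in substance concern linear programming on a stream of constraints \cite{CC,AKZ}. They trade memory against the number of passes over one fixed list, whereas here the unknown moves and each window brings a new list. We know of no earlier determination of the memory in terms of the spectrum.
\end{rema}

\section{Time update (prediction stage)}\label{sec_time}
The estimator works on the windows $[iT,(i+1)T)$. At the start of each window it holds a frame that contains the non-decaying part of the state.

\subsection{Triangular coordinates}
\begin{lemm}\label{lem_coord}
There is a known time-dependent linear change of coordinates, bounded with bounded inverse, that replaces $A$ by $\Lambda+N$. Here $\Lambda=\diag(\lambda_j)$, and $N$ is strictly lower triangular and commutes with $\Lambda$. In either direction, the change alters $R$, $\nu$, $\varrho$ and the estimation error by factors depending only on $A$.
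\end{lemm}
\seeapp{app_coord}

From now on $A=\Lambda+N$. In Sections \ref{sec_time}--\ref{sec_stab}, $d$ is the number of indices with $\lambda_j\ge0$. We write $x=(x^u,x^s)$ with $x^u\in\R^d$, and $A=\diag(A_u,A_s)$. If $d=0$, open-loop prediction followed by projection on the current halfspace meets Aims \ref{aims}. We therefore assume $d\ge1$.

\subsection{The size of a frame}
In place of the volume or the trace, we measure a symmetric set by
\begin{equation}\label{eq_psi}
\Psi(\SC):=\prod_{j=1}^d\sigma_j(\SC)^{\gamma_j+1/T},\qquad \Psi(G):=\Psi(G\CC).
\end{equation}
This criterion is monotone under inclusion and homogeneous of degree $D:=\sum_{j\le d}(\gamma_j+1/T)\le2d$. The term $1/T$ lets $\Psi$ depend on the first width, for which $\gamma_1=0$.

\begin{lemm}\label{lem_size}
Let $\SC$ be a symmetric body.
\begin{enumerate}
\item If $G$ is invertible and lower triangular, then $\sigma_j(G\SC)=|G_{jj}|\sigma_j(\SC)$. Hence $\Psi(G\SC)=\Psi(G)\Psi(\SC)$ and $\Psi(e^{A_uT})\le Ce^{HT}$.
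\item There is a lower triangular $G$ with $G_{jj}=\sigma_j(\SC)$ and $d^{-1}G\CC\subset\SC\subset2^dG\CC$. Hence $\vol\SC$ and $\prod_j\sigma_j(\SC)$ agree within a factor $C$.
\item A body $\KC$ with centroid $c$ lies in a frame $\Fr(\KC)=c+G'\CC$ with $G'\CC\subset d^22^d\MC_\KC(c)$.
\end{enumerate}
\end{lemm}
\seeapp{app_size}

\subsection{Prediction over one window}
Put $z_i:=x^u(iT)$. The known response to the input is
\[
p_i(t):=\Big(\int_{iT}^te^{A_u(t-t')}\tau^u(t')\,dt',\ \int_0^te^{A_s(t-t')}\tau^s(t')\,dt'\Big).
\]
By variation of constants, there are $C_0\ge0$ and $\theta\in[\frac12,1)$, depending only on $A$, such that
\begin{equation}\label{eq_omega}
\norm{x(t)-p_i(t)-(e^{A_u(t-iT)}z_i,0)}\le\omega_i:=e^{C_0T}(\nu+R\theta^i),\qquad iT\le t\le(i+1)T .
\end{equation}
A measurement in window $i$ is converted into a constraint on $z_i$:
\begin{equation}\label{eq_half}
\GC_k:=\{z\in\R^d:\ g_k^Tz\le y_k-f_k^Tp_i(t_k)+(1+\norm{g_k})\omega_i\},\qquad g_k:=\big(e^{A_u(t_k-iT)}\big)^Tf_k^u .
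\end{equation}

\begin{lemm}[prediction stage]\label{lem_pred}\leavevmode
\begin{enumerate}
\item Every $\GC_k$ of window $i$ contains $\BC(z_i,\omega_i)$.
\item On a $(T,\varrho)$-observable run, their intersection lies in $\BC(z_i,\varrho e^{CT}\omega_i)$.
\item Let $\chi:=1+2\norm{e^{-A_uT}}\le CT^d$. If a frame $c+G\CC$ contains $\BC(z_i,\omega_i)$, then $\BC(z_{i+1},\omega_{i+1})$ is contained in the frame
\begin{equation}\label{eq_pred}
e^{A_uT}c+p_i^u((i+1)T)+\chi e^{A_uT}G\,\CC .
\end{equation}
\end{enumerate}
\end{lemm}
\seeapp{app_pred}

Prediction thus multiplies $\Psi$ by $e^{HT}$, up to a polynomial in $T$. The correction stage has to recover this factor.

\section{Measurement update (correction stage)}\label{sec_meas}
In this section the frame is normalized to $\CC$. We fix a target $\psi\in(0,\frac12]$ for the reduction of $\Psi$, and put $L:=T\log(2/\psi)$. The memory used will be $1/\psi$, up to a power of $L$.

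\subsection{A volume inequality for convex bodies}
The following inequality bounds the part of a convex set where the Macbeath regions are small.

\begin{theo}\label{th_vol}
Let $\KC\subset\CC$ be compact and convex, and let $r_1,\dots,r_d>0$. Put $\ell:=1+(\log(1/\min_jr_j))^+$. Then, with $C$ depending only on $d$,
\[
\vol\{x\in\KC:\ \sigma_j(\MC_\KC(x))<r_j\text{ for all }j\}\ \le\ C\,\ell\ r_1\,r_2^{1/2}\,r_3^{1/4}\cdots r_d^{2^{1-d}} .
\]
\end{theo}
\seeapp{app_vol}

A region with flag widths $r_j$ has volume of order $\prod r_j$. So at most about $\prod r_j^{-\gamma_j}$ disjoint regions of this kind fit in the set above. This is where the weights in \eqref{eq_H} come from.

\subsection{Reduction of the number of constraints}
\begin{defi}\label{def_cover}
A \emph{test body} is a symmetric body $\SC\subset\CC$ with $\Psi(\SC)\ge\psi$. A convex set $\KC'$ is a \emph{$k$-cover} of $\KC$ if $\KC\subset\KC'\subset\CC$ and $\KC'\ominus k\SC\subset\KC$ for every test body $\SC$.
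\end{defi}

Three rules follow directly from the definition. A $k$-cover is a $k'$-cover for $k'\ge k$. An intersection of $k$-covers is a $k$-cover of the intersection. A $k$-cover of a $k'$-cover is a $(k+k')$-cover.

\begin{theo}\label{th_red}
Every polytope $\KC\subset\CC$ with nonempty interior has a $2$-cover $\Red(\KC)$ given by at most $C\psi^{-1}L^{d+1}$ inequalities, each encoded in at most $CL$ bits.
\end{theo}
\seeapp{app_red}

\begin{rema}
Approximation through packings of Macbeath regions is a known method \cite{BL,AFM}. There the regions are sorted by volume or by depth. Depth leads to Dudley's bound $O(\epsilon^{-(d-1)/2})$ on the number of facets for Hausdorff error $\epsilon$ \cite{Dud}. Sorting by $\Psi$ requires Theorem \ref{th_vol}.
\end{rema}

\subsection{The output update algorithm}
Repeated reductions accumulate error. We control this by the merge-and-reduce scheme of \cite{BS,AHV}. An acceptance test removes the dependence on the number of measurements. Let $h:=\lceil CL\rceil$, with $C$ large enough.

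\begin{algorithm}[H]
\caption{One pass over a sequence of halfspaces}\label{alg_pass}
\begin{algorithmic}[1]
\STATE Start with empty registers $0,\dots,h$. At any time, $\KC'$ denotes the intersection of $\CC$ with the polytopes in the registers.
\FOR{each incoming halfspace $\GC$}
\IF{$\KC'\ominus(2h+3)\SC\not\subset\GC$ for some test body $\SC$}
\STATE $\PC\gets\Red(\CC\cap\GC)$; $l\gets0$
\WHILE{register $l$ holds a polytope $\PC_l$}
\STATE $\PC\gets\Red(\PC\cap\PC_l)$; empty register $l$; $l\gets l+1$
\ENDWHILE
\STATE store $\PC$ in register $l$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theo}[correction stage]\label{th_pass}
Suppose that the intersection $\KC$ of $\CC$ with a finite sequence of halfspaces has nonempty interior. Then Algorithm \ref{alg_pass} stores at most $C\psi^{-1}L^{d+3}$ bits, and it ends with a $(4h+5)$-cover $\KC'$ of $\KC$.
\end{theo}
\seeapp{app_pass}

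\section{Algorithm properties and stability analysis}\label{sec_stab}
\subsection{The overall state estimation algorithm}
Take $\psi:=(2T)^{-C_1}e^{-HT}$, where $C_1\ge1$ is a large constant depending only on $A$.

\begin{algorithm}[H]
\caption{The estimator}\label{alg_all}
\begin{algorithmic}[1]
\STATE $\FC_0\gets2\omega_0\CC$
\FOR{$i=0,1,2,\dots$}
\STATE During window $i$, output $\XC(t):=p_i(t)+(e^{A_u(t-iT)}\FC_i\times\{0\})+\BC(0,\omega_i)$. Let $\hat x(t)$ be its centre, projected on $\{x:f_k^Tx\le y_k\}$ when $t=t_k$.
\STATE Run Algorithm \ref{alg_pass} on the constraints \eqref{eq_half}, in the coordinates $G_i^{-1}(z-c_i)$ of $\FC_i=c_i+G_i\CC$.
\STATE At the end of the window, form $\Fr(\KC')$, return to the coordinates $z$, and apply \eqref{eq_pred} to obtain $\FC_{i+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For confined runs with $\nu>0$ there is a \emph{finite version}, with two changes in line 5. First, $\KC'$ is intersected with the box $\norm{z}_\infty\le R+\omega_i$ before $\Fr$ is applied. Second, the new shape matrix is doubled, and its entries and those of the new centre are rounded to the nearest multiple of $\omega_{i+1}/(4d^2)$.

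\subsection{Stability analysis}
\begin{theo}\label{th_upper}
Let $T\ge1$. Algorithm \ref{alg_all} stores one frame and at most $(2T)^Ce^{H(A)T}$ bits.
\begin{enumerate}
\item On every run, $x(t)\in\XC(t)$ for all $t$, and the estimate is acceptable.
\item For every $\varrho\ge1$, on every $(T,\varrho)$-observable run,
\[
\norm{\hat x(t)-x(t)}\le\diam\XC(t)\le\Gamma\,(\nu+R\,\theta^{t/T}),\qquad \Gamma:=(\varrho e^T)^{CT}.
\]
\item If $\nu>0$, the finite version has the same properties on confined runs. It is an $s$-bit estimator with
\[
s\le(2T)^Ce^{H(A)T}+C\log(1+R/\nu).
\]
\end{enumerate}
\end{theo}
\seeapp{app_upper}

\begin{rema}
Neither the algorithm nor its memory depends on $\varrho$ or on the number of measurements. The theorem concerns what is stored between measurements. We make no claim about computation time, and the gain $\Gamma$ is large.
\end{rema}

\section{Optimality of the memory}\label{sec_lower}
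In this section $H>0$, and $d\ge2$ is the number of indices with $\lambda_j>0$.

The idea is to send a list of inequalities on whose boundary lie $s+1$ candidate states. An estimator with $s$ bits retains almost nothing about at least one of them. A second list, at a finer scale and facing the opposite way, makes that candidate observable and hides it among $s+1$ new ones. Hiding the contact point of two convex objects is an idea familiar from lower bounds for streaming linear programs \cite{CC,AKZ}. Here the construction must be repeated indefinitely, and the shapes must be matched to the spectrum of $A$.

\subsection{Subdivision of a cell}
A \emph{cell} is a set $\{z\in\R^d:\xi(z)\in[0,1)^d\}$, given together with its invertible affine coordinate map $\xi$. Fix a \emph{type} $j\in\{2,\dots,d\}$ and an integer $m\ge1$. Put $u:=m(\xi_1,\dots,\xi_{j-1})$. For $a\in\{0,\dots,m-1\}^{j-1}$ and $\beta\in\mathbb Z$, the \emph{child} $(a,\beta)$ is the cell with coordinates
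\begin{equation}\label{eq_child}
\zeta_l:=u_l-a_l\ \ (l<j),\qquad
\zeta_j:=-4dm^2\xi_j+\norm{u-a}^2-\norm{u}^2-\beta,\qquad
\zeta_l:=\xi_l\ \ (l>j).
\end{equation}
These functions are affine in $\xi$. Two children are in the same \emph{family} if they have the same $\beta$ and their vectors $a$ agree modulo $d+2$. A family lies along a paraboloid. The \emph{inequalities of a point $z^\circ$} in a child are
\begin{equation}\label{eq_ineq}
\zeta_j(z)\pm\zeta_l(z)\ \ge\ \zeta_j(z^\circ)\pm\zeta_l(z^\circ),\qquad l\ne j .
\end{equation}

\begin{lemm}\label{lem_sub}\leavevmode
\begin{enumerate}
\item The children are disjoint and cover the cell. Each has $1/(4dm^{j+1})$ times its volume. Those meeting the cell belong to at most $Cm^2$ families, each with at most $m^{j-1}$ members.
\item The inequalities \eqref{eq_ineq} hold on every other child of the same family.
\item In the coordinates $\xi$, each of them reads $(e_j+p)^T\xi\le\mathrm{const}$, with $\norm{p}_1\le\frac12$. For any such $p$ and any $v\in\R^d$,
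\begin{equation}\label{eq_span}
\max\Big\{(e_j+p)^Tv,\ \max_{l\ne j}\,(-v_j+|v_l|)\Big\}\ge\tfrac14\norm{v}_\infty .
\end{equation}
\end{enumerate}
\end{lemm}
\seeapp{app_sub}

\subsection{The lower bound}
\begin{lemm}\label{lem_half}
Let $\ZC_0,\dots,\ZC_s\subset\R^d$ be bounded sets of positive outer measure. For every map $\ZC_0\times\dots\times\ZC_s\to\{0,1\}^s$, there are a value $\mu$ and an index $i$ such that the $i$th projection of the preimage of $\mu$ has outer measure at least $\frac12\vol\ZC_i$.
\end{lemm}
\seeapp{app_half}

\begin{theo}\label{th_lower}
Let $0<\varepsilon<H(A)$. There are $C$ and $T_0$, depending only on $A$ and $\varepsilon$, with the following property. Let $T\ge T_0$, $R>0$ and $s\le e^{(H(A)-\varepsilon)T}$, and take any $s$-bit estimator. Then, for arbitrarily large $t$, there is a confined $(T,e^{CT})$-observable run with $\nu=0$ on which
\[
\norm{\hat x(t)-x(t)}\ge e^{-CT}R .
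\]
This run has at most $8n(s+1)$ measurements in every interval of length $T$.
\end{theo}
\seeapp{app_thlower}

\begin{rema}
The last assertion also covers windows with few measurements. Suppose that a window may hold up to $N_0\le e^{(H-\varepsilon)T}$ of them. Guaranteeing an eventual error below $e^{-CT}R$ then takes at least $N_0/(8n)-1$ bits. So the memory grows linearly with the data in a window, as it does for a moving-horizon estimator.
\end{rema}

\begin{rema}
The bad runs depend on the estimator, including their inputs and measurement directions. Their observability constant is exponential in $T$. We do not determine the exponent for a fixed $\varrho$, for randomized estimators, or for a general time-varying matrix $A(t)$.
\end{rema}

\appendix
\section{Proofs of the results of Section \ref{sec_time}}
\subsection{Proof of Lemma \ref{lem_coord}}\label{app_coord}
Take the lower triangular version of the real Jordan form, with blocks ordered by decreasing real part. It reads $VAV^{-1}=\Lambda+S+N$, where $S$ is skew-symmetric and the three matrices commute. Then $\tilde x:=e^{-St}Vx$ satisfies
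\[
\dot{\tilde x}=(\Lambda+N)\tilde x+e^{-St}V(\tau+w).
\]
Since $e^{-St}$ is orthogonal, the change and its inverse are bounded. Multiplying all measurements by one constant in $(0,1]$ restores $\norm{f_k}\le1$. After $\nu$ is enlarged by a constant factor, tight measurements remain tight. The same argument applies to the inverse change. \qed

\subsection{Proof of Lemma \ref{lem_size}}\label{app_size}
1. The matrix $G$ maps the subspace $\{v_1=\dots=v_{j-1}=0\}$ onto itself and multiplies the $j$th coordinate there by $G_{jj}$. Also $\sigma_j(\CC)=1$. Hence $\Psi(e^{A_uT})=\exp(HT+\sum_{j\le d}\lambda_j)$.

2. Let the $j$th column $g_j$ of $G$ attain the maximum that defines $\sigma_j(\SC)$. Convexity and symmetry give $d^{-1}G\CC\subset\SC$. Now let $v=\sum\alpha_jg_j\in\SC$. The first $j-1$ coordinates of $v-\sum_{l<j}\alpha_lg_l$ vanish, and this vector lies in $(1+\sum_{l<j}|\alpha_l|)\SC$. So $|\alpha_j|\le1+\sum_{l<j}|\alpha_l|$, which gives $|\alpha_j|\le2^{j-1}$.

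3. Apply point 2 to $\MC_\KC(c)$, take $G':=d2^dG$, and use the centroid theorem. \qed

\subsection{Proof of Lemma \ref{lem_pred}}\label{app_pred}
By \eqref{eq_omega}, $y_k-f_k^Tp_i(t_k)$ differs from $g_k^Tz_i+v_k$ by at most $\omega_i$. Since $v_k\ge0$, this gives point 1.

If measurement $k$ is tight and $z\in\GC_k$, then
\[
g_k^T(z-z_i)\le\nu+(2+\norm{g_k})\omega_i\le e^{CT}\omega_i .
\]
Definition \ref{def_obs}, with $t=iT$ and $\xi=(z-z_i,0)$, gives point 2.

For point 3, symmetry and convexity give $G\CC\supset\BC(0,\omega_i)$. Hence $(\chi-1)e^{A_uT}G\CC\supset\BC(0,2\omega_i)$. By \eqref{eq_omega}, the difference between $z_{i+1}$ and the centre of \eqref{eq_pred} lies in $e^{A_uT}G\CC+\BC(0,\omega_i)$. The inclusion follows because $\omega_{i+1}\le\omega_i$. The bound on $\chi$ holds because $\lambda_1,\dots,\lambda_d\ge0$. \qed

\section{Proofs of the results of Section \ref{sec_meas}}
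\subsection{Proof of Theorem \ref{th_vol}}\label{app_vol}
Call the set $\WC$. It is Borel, since the functions $\sigma_j(\MC_\KC(x))$ are upper semicontinuous. We use induction on $d$. For $d=1$, the points of $\WC$ are within $r_1$ of an endpoint of $\KC$, so $\vol\WC\le2r_1$.

Let $d\ge2$. Write $\KC_t,\WC_t\subset\R^{d-1}$ for the slices at $x_1=t$, where $t$ ranges over the projection $[\alpha,\alpha']$ of $\KC$. The widths $\sigma_2,\dots,\sigma_d$ at a point depend only on the slice through it. By induction,
\begin{equation}\label{eq_ind}
\vol\WC_t\le C\ell\prod_{j\ge2}r_j^{2^{2-j}}\qquad\text{for all }t .
\end{equation}

We now obtain a second bound from $\sigma_1$. By the Brunn--Minkowski inequality, $\varphi(t):=(\vol\KC_t)^{1/(d-1)}$ is concave on $[\alpha,\alpha']$. Its values lie in $[0,2]$. Let $u_0<\dots<u_q$ be a maximal arithmetic progression of step $r_1$ in $[\alpha,\alpha']$, and put $\varphi_k:=\varphi(u_k)$. For $0<k<q$, the set $\frac12(\KC_{u_{k-1}}+\KC_{u_{k+1}})$ lies in $\KC_{u_k}$. Its points have $\sigma_1\ge r_1$, so it is disjoint from $\WC_{u_k}$. A second use of Brunn--Minkowski gives
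\[
\vol\WC_{u_k}\le\varphi_k^{d-1}-\Big(\frac{\varphi_{k-1}+\varphi_{k+1}}2\Big)^{d-1}\le C\Delta_k,\qquad
\Delta_k:=2\varphi_k-\varphi_{k-1}-\varphi_{k+1}\ge0 .
\]
Let $g_k:=\min(k,q-k)$. For $q\ge2$, summation by parts yields
\[
\sum_{0<k<q}g_k\Delta_k=\sum_{0<k<q}(2g_k-g_{k-1}-g_{k+1})\varphi_k-\varphi_0-\varphi_q\le4,
\]
because the coefficients in the last sum are nonnegative and add up to $2$. Since $q\le2/r_1$, we also have $\sum_{0<k<q}1/g_k\le C\ell$. Apply the Cauchy--Schwarz inequality, and bound the two end slices by $2^{d-1}$. For every $q\ge0$ this gives
\[
\sum_{k=0}^q(\vol\WC_{u_k})^{1/2}\le C\ell^{1/2}.
\]
Integrating over the offset $u_0$, we get $\int(\vol\WC_t)^{1/2}dt\le C\ell^{1/2}r_1$. Together with \eqref{eq_ind},
\[
\vol\WC\le\sup_t(\vol\WC_t)^{1/2}\int(\vol\WC_t)^{1/2}dt\le C\ell\,r_1\prod_{j\ge2}r_j^{2^{1-j}}.
\]
This completes the induction. \qed

\subsection{Proof of Theorem \ref{th_red}}\label{app_red}
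A symmetric body $\SC\subset\CC$ has all $\sigma_j\le1$, so
\begin{equation}\label{eq_prod}
\prod_j\sigma_j(\SC)\ge\Psi(\SC)^T .
\end{equation}
By Lemma \ref{lem_size}, every test body therefore has volume at least $\psi^T/C$. Since it lies in $\CC$, its least width is also at least $\psi^T/C$. So it contains $\BC(0,r)$ for some fixed $r=\psi^T/C$.

We first construct a $1$-cover $\KC'$ with real coefficients. Write $\Psi_\KC(x):=\Psi(\MC_\KC(x))$, and let $c$ be the centroid of $\KC$. Put
\[
\psi_1:=(d^22^d)^{-D}\psi,\qquad\psi_0:=(5d)^{-D}\psi_1 .
\]
If $\Psi_\KC(c)<\psi_1$, then by Lemma \ref{lem_size} the frame $\Fr(\KC)$ contains no translate of a test body. In this case $\KC':=\CC\cap\Fr(\KC)$ is a $1$-cover. Assume from now on that $\Psi_\KC(c)\ge\psi_1$.

\medskip\noindent\emph{A packing.}
Let $X\subset\{x\in\KC:\Psi_\KC(x)\ge\psi_0\}$ be such that the sets $x+\frac15\MC_\KC(x)$, $x\in X$, are disjoint. By \eqref{eq_prod}, all flag widths at these points lie in $[\psi_0^T,1]$. Sort the points into at most $CL^d$ classes according to the powers of two $r_j$ with $r_j/2\le\sigma_j(\MC_\KC(x))<r_j$.

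If $x'\in x+\frac15\MC_\KC(x)$, then every slack satisfies
\begin{equation}\label{eq_ratio}
\tfrac45\ell_i(x)\le\ell_i(x')\le\tfrac65\ell_i(x).
\end{equation}
By \eqref{eq_slack}, the flag widths at $x'$ are then below $2r_j$. So the sets of one class lie in the set of Theorem \ref{th_vol} with thresholds $2r_j$. Each has volume at least $\prod r_j/C$. A nonempty class thus has at most $CL\prod r_j^{-\gamma_j}\le CL/\psi_0$ points. Hence $|X|\le C\psi^{-1}L^{d+1}$. We take $X$ maximal.

\medskip\noindent\emph{The retained inequalities.}
Count the inequalities of $\CC$ among those of $\KC$, and retain them. For each $x\in X$, also retain $d$ inequalities whose vectors $a_i/\ell_i(x)$ have the largest absolute determinant. Call the resulting polytope $\KC'$. By Cramer's rule, every other vector $a_i/\ell_i(x)$ is a combination of these $d$ with coefficients in $[-1,1]$. Therefore $\MC_{\KC'}(x)\subset d\,\MC_\KC(x)$ for $x\in X$.

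Let $\Psi_\KC(x')\ge\psi_0$. By maximality, $x'+\frac15\MC_\KC(x')$ meets $x+\frac15\MC_\KC(x)$ for some $x\in X$. By \eqref{eq_ratio}, all slacks at $x$ and $x'$ agree within a factor $3/2$. Hence
\begin{equation}\label{eq_comp}
\MC_{\KC'}(x')\subset\tfrac{9d}4\,\MC_\KC(x').
\end{equation}

\medskip\noindent\emph{The cover property.}
Suppose that $y+\SC\subset\KC'$ for a test body $\SC$ and a point $y\notin\KC$. The function $\Psi_\KC$ is continuous in the interior of $\KC$ by \eqref{eq_slack}. It tends to zero at the boundary by \eqref{eq_prod}, since $\vol\MC_\KC$ does. So some point $x'$ of the segment $[c,y]$ has $\Psi_\KC(x')=\psi_0$. By convexity, $\MC_{\KC'}(x')$ contains $\frac12\MC_\KC(c)$ or $\frac12\SC$. With \eqref{eq_comp} this gives $2^{-D}\psi_1\le(9d/4)^D\psi_0$, which contradicts the definition of $\psi_0$. Thus $\KC'$ is a $1$-cover.

\medskip\noindent\emph{Rounding.}
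Keep the inequalities of $\CC$, and drop any other that holds on all of $\CC$. Each remaining one can be written $a^Tx\le\beta$ with $\norm a=1$ and $|\beta|\le\sqrt d$. Replace it by an inequality of $CL$ bits which, on $\CC$, is implied by it and implies $a^Tx\le\beta+r$. Every test body contains $\BC(0,r)$, so the new polytope is a $1$-cover of $\KC'$. It is therefore a $2$-cover of $\KC$. \qed

\subsection{Proof of Theorem \ref{th_pass}}\label{app_pass}
Call a halfspace \emph{accepted} if it passes the test in line 3. Let $\KC_a$ be the intersection of $\CC$ with the halfspaces accepted so far. The registers form a binary counter. By induction, register $l$, when occupied, holds a $(2l+2)$-cover of the intersection of $\CC$ with a block of $2^l$ accepted halfspaces. So $\KC'$ is a $(2h+2)$-cover of $\KC_a$ as long as the counter has not overflowed.

When $\GC$ is accepted, there are $x\notin\GC$ and a test body $\SC$ with $x+(2h+3)\SC\subset\KC'$. Then $x+\SC\subset\KC_a$, and $\GC$ cuts off at least half of $x+\SC$. Each acceptance therefore lowers $\vol\KC_a$ by at least $\psi^T/C$. There are at most $C\psi^{-T}<2^{h+1}$ acceptances, so the counter never overflows. The memory bound follows from Theorem \ref{th_red}.

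When $\GC$ is rejected, $\KC'\ominus(2h+3)\SC\subset\GC$ for every test body. The final $\KC_a$ lies in every earlier $\KC'$, so it is a $(2h+3)$-cover of $\KC$. The final $\KC'$ is then a $(4h+5)$-cover of $\KC$. \qed

\section{Proof of Theorem \ref{th_upper}}\label{app_upper}
\emph{Enclosure.} We show by induction that $\FC_i\supset\BC(z_i,\omega_i)$. This holds for $i=0$ because $R\le\omega_0$. Let $\KC$ be the intersection of $\FC_i$ with the constraints of window $i$, and also with the box in the finite version. By Lemma \ref{lem_pred}, $\KC$ contains $\BC(z_i,\omega_i)$. In the coordinates of $\FC_i$, the set $\KC'$ is a $(4h+5)$-cover of $\KC$ in both versions. Point 3 of Lemma \ref{lem_pred} gives the induction step, apart from the rounding.

For the rounding, let $c+G\CC$ be the unrounded frame. It satisfies $\norm{G^{-1}v}_\infty\le\norm v/\omega_{i+1}$ for all $v$. In its coordinates, the rounded frame is $e+(2I+E)\CC$, where $E$ is lower triangular and $\norm e_\infty,\norm E_\infty\le\frac14$. This set lies between $\CC$ and $3\CC$, so the enclosure is preserved.

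Point 1 now follows from \eqref{eq_omega}. The projection in line 3 makes the estimate acceptable and does not increase its distance to $x(t_k)$.

\medskip\noindent\emph{One window.} Work in the coordinates of $\FC_i$. Let $c$ be the centroid of $\KC'$, and put $\MC:=\MC_{\KC'}(c)$ and $\SC:=\MC/(8h+10)$. There are two cases.

If $\SC$ is not a test body, then $\Psi(\MC)<(8h+10)^D\psi$. Lemma \ref{lem_size} and \eqref{eq_pred} give
\[
\frac{\Psi(G_{i+1})}{\Psi(G_i)}\le(C\chi h)^{2d}e^{HT}\psi\le(CC_1T^{d+2})^{2d}(2T)^{-C_1},
\]
where $C$ does not depend on $C_1$. Choose $C_1$ so that the right side is at most $\theta^{2d}$ for all $T\ge1$. Since $\omega_{i+1}\ge\theta\omega_i$, we get $\Psi(G_{i+1}/\omega_{i+1})\le\Psi(G_i/\omega_i)$.

If $\SC$ is a test body, then $c+\frac12\MC\subset\KC'\ominus(4h+5)\SC\subset\KC$. Hence $\MC\subset\KC-\KC$. On an observable run, point 2 of Lemma \ref{lem_pred} and point 3 of Lemma \ref{lem_size} then give $\norm{G_{i+1}}\le\varrho e^{CT}\omega_{i+1}$.

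\medskip\noindent\emph{Stability.} The two cases show that $\Psi(G_i/\omega_i)\le(\varrho e^{CT})^{2d}$ for all $i$. The body $\omega_i^{-1}G_i\CC$ contains the unit ball, so its flag widths are at least $1$. Its volume is therefore at most $C\Psi(G_i/\omega_i)^T$. A symmetric body containing the unit ball has diameter at most $C$ times its volume. Hence $\diam\FC_i\le(\varrho e^T)^{CT}\omega_i$, which proves point 2.

\medskip\noindent\emph{Memory.} Since $L\le CT^2$, Theorem \ref{th_pass} bounds the registers by $(2T)^Ce^{HT}$ bits. In the finite version, $\KC'$ lies in the box. So the entries of $G_{i+1}$ are at most $e^{CT}(R+\omega_i)$. The same holds for $c_{i+1}$, because $\FC_{i+1}$ contains $z_{i+1}$ and $\norm{z_{i+1}}\le R$. The rounding step is known from the time. Each entry thus takes at most $C(T+\log(1+R/\nu))$ bits, which proves point 3. \qed

\section{Proofs of the results of Section \ref{sec_lower}}\label{app_lower}
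\subsection{Proof of Lemma \ref{lem_sub}}\label{app_sub}
1. A point of the cell determines first $a$ and then $\beta$, with $|\beta|\le Cm^2$. The map \eqref{eq_child} is triangular, and its determinant has modulus $4dm^{j+1}$. There are at most $(d+2)^{j-1}$ residue classes for $a$.

2. Let $z$ lie in another child $(a',\beta)$ of the family, with coordinates $\zeta'$. Put $\alpha:=\norm{u-a}$, so that $\alpha\ge d+1$. Then
\[
\zeta_j(z)=\zeta'_j(z)+\norm{u-a}^2-\norm{u-a'}^2\ge\alpha^2-d,
\]
and $|\zeta_l(z)|\le\alpha$ for $l\ne j$. The left side of \eqref{eq_ineq} is at least $\alpha^2-\alpha-d\ge d^2$. The right side is less than $2$.

3. The gradient of $\zeta_j\pm\zeta_l$ with respect to $\xi$ is $-4dm^2e_j$ plus a vector of $1$-norm at most $2(j-1)m^2+m\le2dm^2$. This gives the stated form. If $v_j\ge\frac34\norm v_\infty$, the first term in \eqref{eq_span} is at least $\frac14\norm v_\infty$. Otherwise $v_j=-\norm v_\infty$, or $|v_l|=\norm v_\infty$ for some $l\ne j$. In both cases the second term is at least $\frac14\norm v_\infty$. \qed

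\subsection{Proof of Lemma \ref{lem_half}}\label{app_half}
Suppose not. Enclose the $i$th projection of the preimage of $\mu$ in a Borel set $E_{i,\mu}$ of measure less than $\frac12\vol\ZC_i$. The map $E\mapsto\vol(\ZC_i\cap E)$ is a Borel measure. Averaging with respect to it shows that, for any nonempty set $\Sigma$ of values, some $z_i\in\ZC_i$ lies in $E_{i,\mu}$ for fewer than half of the $\mu\in\Sigma$.

Start with $\Sigma=\{0,1\}^s$. Choose $z_0,\dots,z_s$ in this way, each time keeping only the values $\mu$ with $z_i\in E_{i,\mu}$; once $\Sigma$ is empty, choose the remaining points arbitrarily. No value survives. But the value of the map at $(z_0,\dots,z_s)$ must survive, a contradiction. \qed

\subsection{Proof of Theorem \ref{th_lower}}\label{app_thlower}
The coordinates of the state and the input beyond the first $d$ are kept at zero. Below, $A$ stands for its leading $d\times d$ block. Cubes are axis-parallel, and $\dens(\ZC,\PC):=\vol(\ZC\cap\PC)/\vol\PC$. We will use the following fact.
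\begin{quote}
$(*)$ If a cell $\PC$ contains a ball of radius $\sqrt d\,r'$, then some cube $\QC'$ of side $r'$ has $\dens(\ZC,\QC')\ge2^{-d}\dens(\ZC,\PC)$.
\end{quote}
Indeed, the grid cubes that meet $\PC$ lie in a copy of its closure dilated by $2$.

\medskip\noindent\emph{Step 1: parameters.}
Put $S_{d+1}:=0$. For $j=d,\dots,2$, put $S_j:=\frac12(\lambda_j+S_{j+1})$ and $Q_j:=S_j-S_{j+1}$. By induction $S_j<\lambda_j$, so $Q_j>0$. Moreover,
\begin{equation}\label{eq_lp}
2Q_l+\sum_{j>l}Q_j=\lambda_l\ \ (l\ge2),\qquad \sum_{j\ge2}Q_j\le\lambda_1,\qquad \sum_{j\ge2}(j-1)Q_j=\sum_{j\ge2}S_j=H .
\end{equation}
The last equality follows from $S_j=\sum_{l=j}^d2^{j-1-l}\lambda_l$. Fix an integer $q$ with
\begin{equation}\label{eq_q}
q\lambda_d\,\varepsilon/(2H)\ge2(d+1)H+2 ,
\end{equation}
and set
\[
\eta:=H-\varepsilon/2,\qquad m_j:=\lceil e^{\eta T/(j-1)}\rceil,\qquad q_j:=\lceil q(j-1)Q_j/H\rceil .
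\]

\medskip\noindent\emph{Step 2: the schedule.}
Measurements arrive in \emph{bursts}, which occupy the intervals $i(T-1)+[\frac14,\frac34]$, $i\ge0$. For $T\ge3$, every interval $[t,t+T)$ with $t\ge0$ contains a whole burst, and every interval of length $T$ meets at most two.

Time is divided into \emph{periods} of length $\Theta:=(T-1)\sum_jq_j$. By \eqref{eq_lp}, $q(T-1)\le\Theta\le CT$. A period consists of blocks of types $j=d,d-1,\dots,2$, in this order. The block of type $j$ has bursts $1,\dots,q_j$ and \emph{levels} $0,\dots,q_j$. Each level performs one subdivision of type $j$ with $m=m_j$, and produces a list of inequalities.

The list of level $k$ is sent in the second half of burst $k$ if $k\ge1$. It is also sent in the first half of burst $k+1$ if $k<q_j$. Thus each burst contains the lists of two consecutive levels of the same type. The first half of each burst also contains the tight measurements $\pm x_l\le0$ for $l>d$. All measurement instants are fixed in advance.

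\medskip\noindent\emph{Step 3: the shape of the cells.}
Start a period with a cube of side $r$, in its natural coordinates, and pass to any child at each level. Every cell obtained has coordinates $Jz/r+\mathrm{const}$. The matrix $J$ is lower triangular, with diagonal entries of modulus at least $1$.

A level of type $j$ multiplies the rows $l<j$ of $J$ by $m_j$ and leaves the rows $l>j$ unchanged. The new row $j$ has $1$-norm at most $6dm_j^2$ times the largest norm of the old rows $l\le j$. Put $M_j:=m_j^{q_j+1}$ and $M_1:=1$. Since the types come in decreasing order, row $l$ always has norm at most $CM_l^2\prod_{j>l}M_j$.

Now $\log M_j\le\eta T(qQ_j/H+2)+C$. By \eqref{eq_lp} and \eqref{eq_q}, the logarithm of the norm of row $l$ is at most
\[
\eta T\big(q\lambda_l/H+2(d+1)\big)+C\le(q\lambda_l-2)T+C .
\]
Hence $\norm J,\norm{J^{-1}}\le e^{CT}$. Row $l$ involves only coordinates $i\le l$, for which $\lambda_i\ge\lambda_l$. Therefore $\norm{Je^{-A\Theta}}\le CT^de^{-2T}$. For large $T$ we conclude:
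\begin{enumerate}
\item[(a)] every cell contains a ball of radius $\sqrt d\,e^{-C_2T}r$, where $C_2>0$ depends only on $A$ and $\varepsilon$;
\item[(b)] its image under $e^{A\Theta}$ contains a ball of radius $\sqrt d\,e^{T}r$.
\end{enumerate}
Put $\delta:=\min(1,\varepsilon/(4C_2))$ and $\bar r:=e^{-C_3T}R$, with $C_3$ chosen in Step 6.

\medskip\noindent\emph{Step 4: the start of a period.}
At each stage we hold an input history, a memory state, and a bounded set $\ZC$ of positive outer measure. The points of $\ZC$ are candidates for $x(t_0)$, where $t_0$ is the start of the current period. For each $z\in\ZC$ there is a noise-free run so far that has $x(t_0)=z$, uses this input, and leaves the estimator in this memory state. Initially $\ZC$ is the cube of side $\bar r$ centred at the origin.

At the start of a period, define
\[
\Phi:=\sup\{\dens(\ZC,\QC')\,(r')^\delta:\ \QC'\text{ is a cube of side }r'\le\bar r\}\in(0,\bar r^{\,\delta}].
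\]
Choose a cube $\QC$, of side $r\le\bar r$, centre $c$ and density $\rho_0$, with $\rho_0r^\delta\ge\Phi/2$. This is a Frostman-type choice, which prevents concentration at smaller scales. It has two consequences.

First, $\ZC$ contains two points at distance at least $r/4$. Otherwise $\ZC\cap\QC$ would lie in a cube of side $r/4$, whose value would be at least $4^{d-\delta}\Phi/2>\Phi$.

Second, by (a) and $(*)$, every cell $\PC$ descending from $\QC$ during the period satisfies
\begin{equation}\label{eq_spread}
\dens(\ZC,\PC)\le2^d\,\Phi\,(e^{-C_2T}r)^{-\delta}\le2^{d+1}e^{\varepsilon T/4}\rho_0 .
\end{equation}

Replace $\ZC$ by $\ZC\cap\QC$. Apply the input $\tau(t):=-e^{A(t-t_0)}c$ on $[t_0,t_0+1]$, and zero input for the rest of the period. Then
\begin{equation}\label{eq_traj}
x(t)=e^{A(t-t_0)}\big(z-\min(1,t-t_0)\,c\big).
\end{equation}
So any linear inequality on $z$ can be sent at any instant as a measurement with $\norm{f_k}=1$.

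\medskip\noindent\emph{Step 5: one level.}
Let $\ZC$ lie in the current cell, with density $\rho$, and let the level have type $j$. By point 1 of Lemma \ref{lem_sub}, the densities in some family add up to at least $2\kappa\rho\,m_j^{j-1}$, where $\kappa\in(0,1)$ depends only on $d$. The children of density below $\kappa\rho$ contribute at most $\kappa\rho\,m_j^{j-1}$. By \eqref{eq_spread}, the number of the other children is at least
\begin{equation}\label{eq_many}
2^{-d-1}\kappa\,(\rho/\rho_0)\,e^{(H-3\varepsilon/4)T}.
\end{equation}
We will see that each level retains at least the fraction $\kappa/2$ of the density. The number of levels in a period does not depend on $T$, so $\rho/\rho_0\ge1/C$ throughout. For $T\ge T_0$, the number \eqref{eq_many} is therefore at least $s+1$.

Choose $s+1$ such children, and let $\ZC_0,\dots,\ZC_s$ be their intersections with $\ZC$. To a tuple $(z_0,\dots,z_s)\in\prod\ZC_i$, associate the list of the inequalities \eqref{eq_ineq} of all its entries. By point 2 of Lemma \ref{lem_sub}, every entry satisfies the whole list. It satisfies its own inequalities with equality.

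Sending this list as in Step 2 leads to a memory state that depends only on the tuple. Apply Lemma \ref{lem_half} to this map. Take its value $\mu$ as the new memory state, child $i$ as the new cell, and the projection as the new $\ZC$. The new density is at least $\kappa\rho/2$.

For each $z$ in the new $\ZC$, extend its run by the list of a tuple that has $i$th entry $z$ and leads to $\mu$. This preserves the property stated in Step 4.

\medskip\noindent\emph{Step 6: the runs are admissible.}
Consider a burst of type $j$ in the run of a surviving point. Use the coordinates of the child chosen at the first of its two levels. The first list contains tight inequalities with outer normals $-e_j\pm e_l$, for all $l\ne j$. By point 3 of Lemma \ref{lem_sub}, the second list contains a tight inequality with outer normal $e_j+p$.

These normals satisfy \eqref{eq_span}. The passage to the coordinates of $x(t)$, for any $t$ within $T$ of the burst, has condition number at most $e^{CT}$ by Step 3 and \eqref{eq_traj}. The last $n-d$ coordinates are measured exactly. Hence the condition of Definition \ref{def_obs} holds with $\varrho=e^{CT}$. A burst has $4(d-1)(s+1)+2(n-d)\le4n(s+1)$ measurements.

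At the end of a period, replace $\ZC$ by $e^{A\Theta}(\ZC-c)$. This set lies in $\BC(0,e^{CT}\bar r)$, and the next cube meets it. By \eqref{eq_traj}, $\norm{x(t)}\le e^{CT}\bar r$ at all times, with $C$ independent of $C_3$.

A run constructed up to the start $t_0$ of a period can be continued forever. Use the input of Step 4 with $c=x(t_0)$, which steers the state to zero. Send tight measurements of $\pm x_1,\dots,\pm x_n$ in every later burst. The same bounds hold for this continuation. For $C_3$ large, all these runs are confined.

\medskip\noindent\emph{Step 7: the cube is large infinitely often.}
At the end of a period, the density in the last cell is at least $\rho_0/C$. Suppose that $r\le e^{-T}\bar r$. By (b) and $(*)$, the next value $\Phi'$ of $\Phi$ satisfies
\[
\Phi'\ge C^{-1}\rho_0\,(e^Tr)^\delta\ge C^{-1}e^{\delta T}\Phi\ge2\Phi
\]
for $T\ge T_0$. Since $0<\Phi\le\bar r^{\,\delta}$ at the start of every period, infinitely many periods have $r>e^{-T}\bar r$.

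At the start $t_0$ of such a period, Step 4 gives two runs whose states are at distance at least $r/4$. They have the same input history and memory state, and no measurement at $t_0$. So they have the same estimate $\hat x(t_0)$. On one of them the error is at least $r/8\ge e^{-CT}R$. \qed

\section{Proof of Theorem \ref{th_main}}\label{app_main}
A run that is observable with $\nu=0$ is also observable with any positive noise bound. Apply point 3 of Theorem \ref{th_upper} with $\varrho=2^{b(T)}$ and noise bound $2^{-b(T)}R/\Gamma$. This gives
\[
s^*(T)\le(2T)^Ce^{HT}+CT(T+b(T)).
\]
So the upper limit is at most $H$, which settles the case $H=0$.

If $H>0$, fix $\varepsilon\in(0,H)$ and take $C$ from Theorem \ref{th_lower}. For large $T$ we have $2^{b(T)}>e^{CT}$, and that theorem gives $s^*(T)>e^{(H-\varepsilon)T}$. Letting $\varepsilon\to0$ completes the proof. \qed

\end{document}
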